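# A Separator Theorem for Timed Traces and the Cost of Bounded-Horizon Metric Equilibrium Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Implementations of metric Answer Set Programming fix the number $\lambda$ of states and leave their times open. The available worst-case bounds are exponential either in $\lambda$ or in the time constants, which grow whenever the clock is refined. We show that both costs can be avoided for large classes of problems. The key is a separator theorem: $\lambda$ states linked by $r$ time constants can be split like an $(r+1)$-dimensional grid, whatever the times and constants are.

Fix a metric theory whose interval bounds are fixed integer combinations of $1$ and $r$ parameters. The input gives the parameters in binary and partial observations of a strict trace of length $\lambda$. Up to polynomial factors, we decide satisfiability in time $2^{O(\lambda^{r/(r+1)}\log\lambda)}$, and likewise the existence of equilibrium models of normal and of past-future programs. Refining the clock is the case $r=1$. Checking that a given timed trace is in equilibrium takes time $2^{O(\lambda^{r/(r+1)})}$. Under the Exponential Time Hypothesis, the last bound is optimal, the others are optimal up to the logarithm in the exponent, and equilibrium existence for unrestricted theories has no $2^{o(\lambda/\log\lambda)}$ algorithm. Unconditionally, each further parameter lets normal programs define new families of untimed traces.

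## 1 Introduction

A plan for a dynamic system often has to say both what happens and when. Temporal Equilibrium Logic (Aguado et al. 2023) treats the first question within Answer Set Programming (ASP). Becker et al. (2024) addressed the second by attaching a time to each state, as in Metric Temporal Logic (MTL; Koymans 1990). This gave the metric logic of Here-and-There (MHT) and its non-monotonic extension, Metric Equilibrium Logic (MEL). For instance, if a clock ticks $d$ times per minute, then

$$\Box(\mathit{load}\to\Diamond_{[40d..41d)}\,\mathit{unload})$$

says that a kiln is unloaded between 40 and 41 minutes after being loaded.

Becker et al. also translated metric formulas into a monadic first-order logic with difference constraints, with a view to implementation. The resulting systems (Becker et al. 2025, 2026) fix a *horizon* $\lambda$, the number of states, and represent times by integer variables. Their aim is that a finer clock should not make reasoning more expensive. They achieve this for the size of the ground program.

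The cost of solving is a different matter. Exhaustive search is exponential in $\lambda$. Tableau procedures for integer time (Alur and Henzinger 1993) are exponential in the numerical value of $d$. To our knowledge, no bound that is subexponential in $\lambda$ and polynomial in $\log d$ was known, even for MTL.

In this paper, we determine this cost up to a logarithmic factor in the exponent. We fix a theory whose bounds are built from $r$ parameters. The input consists of their values and of partial observations of a finite strict trace. Polynomial factors are omitted below. The last column assumes the Exponential Time Hypothesis (ETH) and refers to the worst fixed theory.

| Problem | Solvable in time | Not solvable in time |
|---|---|---|
| Is a given timed trace in equilibrium? | $2^{O(\lambda^{r/(r+1)})}$ | $2^{o(\lambda^{r/(r+1)})}$ |
| MHT satisfiability and equivalence | $2^{O(\lambda^{r/(r+1)}\log\lambda)}$ | $2^{o(\lambda^{r/(r+1)})}$ |
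| Equilibrium existence, normal or past-future programs | $2^{O(\lambda^{r/(r+1)}\log\lambda)}$ | $2^{o(\lambda^{r/(r+1)})}$ |
| Equilibrium existence, arbitrary theories | $2^{O(\lambda)}$ | $2^{o(\lambda/\log\lambda)}$ |

In particular, a fixed normal or past-future program can be solved in time $2^{O(\sqrt\lambda\log\lambda)}$ at every granularity. The constants in the exponents depend on the theory.

The reason is geometric. Each time constant links states by an order-preserving map. Three arbitrary order-preserving matchings can form an expander, which has no small separator (Dujmović et al. 2016). However, the maps in a timed trace come from translations of the time line, and translations commute. We show that this forces small separators, however irregularly the states are placed. These separators have short descriptions, so we can enumerate them before the times are known.

Section 2 recalls the logic and defines the problems. Section 3 presents the separator theorem and its algorithmic form. Section 4 derives the upper bounds, which extend to the first-order logic of Becker et al. Section 5 gives the lower bounds and an unconditional hierarchy in the number of parameters. Sections 6 and 7 discuss related work and conclude. All proofs are in Appendix A.

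## 2 Metric Equilibrium Logic at a Bounded Horizon

We follow Becker et al. (2024). We write $[m..n)$ for $\{i\mid m\le i<n\}$. Metric formulas over a finite alphabet $\mathcal A$ are built from atoms and $\bot$ with $\wedge,\vee,\to$, the future operators $\circ_I,\mathsf U_I,\mathsf R_I$, and the past operators $\bullet_I,\mathsf S_I,\mathsf T_I$. Here $I=[m..n)$ with $m\in\mathbb N$ and $n\in\mathbb N\cup\{\omega\}$. We omit the index $[0..\omega)$ and write ${=}m$ for $[m..m+1)$. As usual,

$$\neg\varphi=\varphi\to\bot,\qquad \top=\neg\bot,\qquad \Diamond_I\varphi=\top\,\mathsf U_I\,\varphi,\qquad \Box_I\varphi=\bot\,\mathsf R_I\,\varphi .$$

The past versions of $\Diamond_I$ and $\Box_I$ are $\blacklozenge_I$ and $\blacksquare_I$.

A *timed HT-trace* $\mathbf M=(\langle\mathbf H,\mathbf T\rangle,\tau)$ of length $\lambda$ consists of sets $H_i\subseteq T_i\subseteq\mathcal A$ and times $\tau(i)\in\mathbb N$ for $i\in[0..\lambda)$. All our traces are finite and *strict*, that is, $0=\tau(0)<\tau(1)<\cdots$. A trace is *total* if $\mathbf H=\mathbf T$. Satisfaction treats $\bot,\wedge,\vee$ as usual, and:

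1. $\mathbf M,k\models p$ iff $p\in H_k$.
2. $\mathbf M,k\models\varphi\to\psi$ iff $\mathbf M',k\models\varphi$ implies $\mathbf M',k\models\psi$, both for $\mathbf M'=\mathbf M$ and for $\mathbf M'=(\langle\mathbf T,\mathbf T\rangle,\tau)$.
3. $\mathbf M,k\models\circ_I\varphi$ iff $k+1<\lambda$, $\tau(k+1)-\tau(k)\in I$ and $\mathbf M,k+1\models\varphi$.
4. $\mathbf M,k\models\varphi\,\mathsf U_I\,\psi$ iff for some $j\ge k$ with $\tau(j)-\tau(k)\in I$, $\psi$ holds at $j$ and $\varphi$ holds throughout $[k..j)$.
5. $\mathbf M,k\models\varphi\,\mathsf R_I\,\psi$ iff for all $j\ge k$ with $\tau(j)-\tau(k)\in I$, $\psi$ holds at $j$ or $\varphi$ holds somewhere in $[k..j)$.

Past operators are symmetric. A *model* of a theory satisfies its formulas at state $0$. The total models are the MTL models. A total model is an *equilibrium model* if no $\mathbf H\ne\mathbf T$ gives a model with the same $\mathbf T$ and $\tau$.

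We use two facts from Becker et al. (2024, Propositions 3 and 4). Whatever holds in $\mathbf M$ holds in $(\langle\mathbf T,\mathbf T\rangle,\tau)$, which is called *persistence*. Moreover, $\neg\varphi$ holds in $\mathbf M$ iff $\varphi$ fails in $(\langle\mathbf T,\mathbf T\rangle,\tau)$.

**Definition 1 (Schema).** A *schema with $r\ge1$ parameters* is a finite theory $\Gamma$ whose finite interval bounds are expressions $a_0+a_1d_1+\dots+a_rd_r$ with integer coefficients $a_k$. If $\vec d\in\mathbb N^r$ makes all bounds non-negative, then $\Gamma[\vec d\,]$ denotes the resulting theory.

Any finite theory with $r$ distinct finite bounds is an instance of a schema with $r$ parameters. Multiplying all bounds of a fixed theory by a common factor needs just one parameter.

A formula is *monotone* if it is built from atoms, $\bot$ and arbitrary negated formulas using $\wedge$, $\vee$ and temporal operators. Such a formula stays true when $\mathbf H$ grows within $\mathbf T$.

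**Definition 2 (Programs).** A *program* is a finite set of rules $\Box(\beta\to\eta)$ with monotone body $\beta$ and monotone head $\eta$.

- It is *normal* if each head is $\bot$ or an atom preceded by a possibly empty sequence of operators $\circ_I,\bullet_I,\Box_I,\blacksquare_I$.
- It is *past-future* if, outside negations, its bodies have no future operators and its heads have no past operators.

Normal programs may recurse in both directions of time. Past-future programs are a metric version of the format of Cabalar et al. (2018), and allow disjunctions and eventualities in heads. As an example, consider

$$\begin{aligned}
&\Box(\neg\neg\mathit{load}\to\mathit{load}), &&\Box(\mathit{load}\to\Diamond_{[40d..41d)}\,\mathit{unload}),\\
&\Box(\neg\mathit{vent}\to\mathit{heat}), &&\Box(\mathit{unload}\to\Box_{[0..5d)}\,\mathit{vent}).
\end{aligned}$$

This is a past-future schema with one parameter. The kiln heats by default and is vented for five minutes after unloading. The first rule is a *choice rule*: it only forces $\mathbf H$ and $\mathbf T$ to agree on $\mathit{load}$.

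**Definition 3 (Observation).** An *observation* $\mathcal O$ of length $\lambda$ gives, for each $i<\lambda$, a partial truth assignment and bounds $l_i\in\mathbb N$ and $u_i\in\mathbb N\cup\{\omega\}$. A trace *agrees* with $\mathcal O$ if it has length $\lambda$, each $T_i$ extends the $i$th assignment, and $l_i\le\tau(i)\le u_i$.

An observation may fix only the horizon, a plan that remains to be scheduled, or a complete timed trace. For fixed schemas $\Gamma$ and $\Delta$, we study four problems. The input includes $\vec d$, and numbers are written in binary.

- **Check**: is a given total timed trace an equilibrium model of $\Gamma[\vec d\,]$?
- **Sat**: does some model of $\Gamma[\vec d\,]$ agree with a given $\mathcal O$?
- **Equiv**: do $\Gamma[\vec d\,]$ and $\Delta[\vec d\,]$ have the same models among the traces agreeing with $\mathcal O$?
- **Exist**: does some equilibrium model of $\Gamma[\vec d\,]$ agree with $\mathcal O$?

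By persistence, Sat is also the corresponding problem for MTL. From now on we put

$$\theta=\frac r{r+1},$$

and $O^*$ hides factors polynomial in the input length. Hidden constants may depend on the schema, but never on $\vec d$.

## 3 A Separator Theorem for Timed Traces

Given $\vec d$, define

$$B_k=\{a_0+a_1d_1+\dots+a_rd_r\mid a_0,\dots,a_r\in\mathbb Z,\ |a_j|\le k\}.$$

Sums of sets are taken elementwise. We have $B_k=-B_k$ and $B_k+B_l=B_{k+l}$. Our separators come from thickening an interval $J$ of integers to $J+B_k$. In general, the result consists of many intervals spread over the whole trace.

**Theorem 1 (Separator Theorem).** Fix $r,c\ge1$ and let $\varepsilon=2^{-r-3}$. There is $n_0$ such that the following holds for all $\vec d\in\mathbb N^r$ and all finite $X,Y\subseteq\mathbb Z$ with $n=|X|\ge n_0$. Let $M$ be the largest integer with $(2M+1)^{r+1}<\varepsilon n$. Then there are an interval $J$ with both endpoints in $X+B_M$ and a number $k\le 2M$ such that $A=J+B_k$ and $A'=A+B_c$ satisfy:

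1. $\varepsilon n\le|X\cap A|\le|X\cap A'|\le n/2$;
2. the *shell* $A'\setminus A$ contains at most $2c|Y|/M$ points of $Y$;
3. each of $A$ and $A'$ is a union of at most $(4M+1)^r$ intervals.

Note that $M=\Theta(n^{1/(r+1)})$. If $|Y|=O(n)$, the bounds in items 2 and 3 are therefore both $O(n^\theta)$.

The theorem has a graph-theoretic reading. The *time graph* of a finite set $X\subseteq\mathbb Z$ has vertex set $X$. For each $x\in X$ and $e\in B_1$, it joins $x$ to the first element of $X$ at or after $x+e$ and to the last one at or before $x+e$, where these exist.

**Corollary 1.** For fixed $r$, time graphs with $n$ vertices have treewidth $O(n^\theta)$. The exponent is optimal.

This does not yet give an algorithm, because the times, and hence the graph, are usually unknown. We therefore work on the time line itself. A *signal* is a map $\sigma:\mathbb Z\to\{0,1\}^b$ with finitely many *change points*, that is, points $x$ with $\sigma(x)\ne\sigma(x-1)$.

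**Definition 4 (Local system).** Fix $r,c\ge1$. A *local system* consists of $\vec d$, a number $b\ge1$ of bits, a finite set $V\subseteq\mathbb Z$, and a polynomial-time *test*. The test at $x\in\mathbb Z$ reads a signal on $x+B_c$. As a function of the values read, it is the same at $x$ and $x-1$ unless $x\in V$.

A *solution* is a signal that passes the test at every $x$. It is *$n$-sparse* if it has at most $n$ change points, all of them in $V$.

**Theorem 2.** Fix $r,c\ge1$. Given a local system and $1\le n\le|V|$, there is an algorithm that accepts if an $n$-sparse solution exists and rejects if no solution exists. It uses polynomial space and time

$$O^*\big(2^{O(n^\theta(b+\log|V|))}\big).$$

For $n=|V|$, time $O^*(2^{O(n^\theta b)})$ suffices.

## 4 Subexponential Reasoning at Every Granularity

We now turn our problems into local systems. Let $c\ge2$ exceed the absolute values of all coefficients of the schemas at hand. Call $\tau$ and $\tau'$ *similar* if

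$$\tau(j)-\tau(i)\le e\iff\tau'(j)-\tau'(i)\le e\qquad\text{for all } i,j \text{ and all } e\in B_c .$$

Passing to a similar timing changes neither satisfaction nor equilibrium. The first step is to find polynomially many candidate times.

**Lemma 1.** Every timing that respects the bounds of $\mathcal O$ is similar to one that respects them and takes its values in

$$C=\mathbb N\cap\big(\{0,l_0,\dots,l_{\lambda-1}\}+B_{(c+1)\lambda}\big).$$

This set has $O(\lambda^{r+2})$ elements.

Becker et al. (2024, Theorem 5) translate metric formulas into first-order formulas with monadic predicates and atoms $x\preccurlyeq_\delta y$. We let variables range over states, so this atom means $\tau(x)-\tau(y)\le\delta$. A *first-order schema* is a sentence of this language in which each finite $\delta$ is an expression as in Definition 1. On total traces it is read classically.

**Theorem 3.** Fix a first-order schema with $r$ parameters. Given $\vec d$ and $\mathcal O$, one can decide whether it has a total model agreeing with $\mathcal O$ in time $O^*(2^{O(\lambda^\theta\log\lambda)})$ and polynomial space.

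Here-and-there satisfaction is covered too, since it can be written classically with two predicates per atom. Equilibrium adds a universal quantifier over $\mathbf H$. For past-future programs, a first-order quantifier can replace it.

**Lemma 2.** If a total model of a past-future program is not in equilibrium, then this is witnessed by some $\mathbf H$ that differs from $\mathbf T$ in exactly one state.

For normal programs we use a level mapping in the style of Fages (1994). First, we move the operators out of the heads:

- $\Box(\beta\to\Box_I\eta)$ has the same models as $\Box(\blacklozenge_I\beta\to\eta)$.
- $\Box(\beta\to\circ_I\eta)$ has the same models as $\Box(\bullet_I\beta\to\eta)$ together with $\Box(\beta\wedge\neg\circ_I\top\to\bot)$.

Past operators are symmetric. We may thus assume that each head is an atom or $\bot$. Let $\beta_p$ be the disjunction of the bodies with head $p$.

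A *$K$-grading* assigns a value $v(p,i)\in\{0,\dots,K\}$ to each atom and state. It extends to formulas as in Gödel logic:

- $\bot$ has value $0$.
- An implication has value $K$ if the value of its antecedent is at most that of its consequent. Otherwise it has the value of its consequent.
- In the other satisfaction clauses, "and" and "all" become minima, while "or" and "some" become maxima. We put $\min\emptyset=K$ and $\max\emptyset=0$.

The grading is *over* $\mathbf T$ if $v(p,i)>0$ exactly when $p\in T_i$.

**Lemma 3.** Let $K=|\mathcal A|\lambda+1$. A total model of a normal program is in equilibrium iff some $K$-grading over $\mathbf T$ satisfies $v(\beta_p,i)>v(p,i)$ whenever $p\in T_i$.

The graded values of all subformulas can be enforced by local tests. This leads to our main result.

**Theorem 4 (Upper bounds).** Fix schemas with $r$ parameters. The following bounds are achieved in polynomial space.

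1. Check is solvable in time $O^*(2^{O(\lambda^\theta)})$.
2. Sat and Equiv are solvable in time $O^*(2^{O(\lambda^\theta\log\lambda)})$.
3. For normal programs and for past-future programs, Exist is solvable in time $O^*(2^{O(\lambda^\theta\log\lambda)})$.

For the kiln, the exponent in item 3 is $O(\sqrt\lambda\log\lambda)$ whether the clock counts minutes or nanoseconds. We can even pass to real time, keeping the same satisfaction clauses.

**Corollary 2.** Items 2 and 3 of Theorem 4 remain true for real-valued strict timings and intervals with open or closed ends, provided that $a_0=0$ in all bounds of the schema. Parameters and observed bounds remain integers.

After scaling, a fixed real-time theory with rational bounds is the case $r=1$.

## 5 Lower Bounds

ETH implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ (Impagliazzo et al. 2001). With $d_k=L^k$, a trace of length $O(L^{r+1})$ contains a grid that can route $L^r$ truth values in any prescribed way. This shows that the exponent $\theta$ is the right one.

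**Theorem 5.** Assume ETH. For each $r\ge1$ and each of Check, Sat, Equiv and Exist, there are schemas with $r$ parameters for which the problem cannot be solved in time $O^*(2^{o(\lambda^\theta)})$. For Exist, the schema can be chosen both normal and past-future. This holds even if the input fixes $\tau(i)=i$ and all parameters are $O(\lambda^\theta)$.

Some restriction on theories is also necessary in item 3 of Theorem 4. Minimality can compare exponentially many pieces of information across one small separator.

**Theorem 6.** For every schema, Exist is solvable in time $O^*(2^{O(\lambda)})$. Assuming ETH, there is a schema with one parameter for which it is not solvable in time $O^*(2^{o(\lambda/\log\lambda)})$.

One might hope to save a parameter by adding auxiliary atoms and rearranging the times. The separator theorem rules this out without any hypothesis. The *$p$-word* of a trace is the binary word recording the states with $p\in T_i$.

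Consider the following normal schema with $r+1$ parameters, where $e$ ranges over $1,d_1,\dots,d_{r+1}$:

$$\Box(\neg\neg p\to p),\qquad \Box(\circ_{[2..\omega)}\top\to\bot),\qquad \Box(p\wedge\Diamond_{=e}\,p\to\bot).$$

Let $W_L$ be the set of $p$-words of its equilibrium models of length $L^{r+2}$ for $d_k=L^k$.

**Theorem 7 (Hierarchy).** Let $\Gamma$ be a schema with $r$ parameters over any alphabet containing $p$. For all sufficiently large $L$, there is no $\vec d$ such that $W_L$ is the set of $p$-words of the total models of $\Gamma[\vec d\,]$ of length $L^{r+2}$. If $\Gamma$ is normal or past-future, the same holds for its equilibrium models.

## 6 Related Work

The closest work consists of the bounded-horizon translations of Becker et al. (2025, 2026) and the reduction of metric formulas to programs by Diéguez et al. (2026). These concern the construction of programs, whereas we bound the time needed to solve them. Complexity results without a horizon include those of Alur and Henzinger (1993) for MTL, Bozzelli and Pearce (2015) for temporal equilibrium models, and Wałęga et al. (2023) for DatalogMTL with negation.

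Akshay et al. (2018) use treewidth to analyse timed automata and timed pushdown systems. There the width is bounded in terms of the system. For metric formulas it grows with the trace, and Corollary 1 gives the exact rate. The exponent $1/2$ for $r=1$ is suggested by the planarity of one-queue graphs (Heath and Rosenberg 1992). That explanation fails for several constants, since two-queue graphs can be expanders (Dujmović et al. 2016).

The proof of Theorem 1 adapts the smallest-ball argument for geometric separators, as presented by Har-Peled (2011); see also Smith and Wormald (1998). Our replacement for a ball has two radii. The length of $J$ controls the balance, and the index of $B_k$ controls the boundary. Enumerating separators of an unknown object appears, for instance, in the protein-folding algorithm of Fu and Wang (2007).

Several other ingredients are known. The quantifier elimination for Theorem 3 follows an idea of Fortin (2019), and the treatment of sliding maxima is due to van Herk (1992). Theorem 5 uses grid wiring as in de Berg et al. (2020). Theorems 5 and 6 use saturation (Eiter and Gottlob 1995). Theorem 7 uses the rectangle method familiar from knowledge compilation (Bova et al. 2016).

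## 7 Conclusion

A timed trace with $r$ time parameters separates like an object of dimension $r+1$. For fixed theories, this gives subexponential algorithms for satisfiability, equivalence and equilibrium checking. It does the same for equilibrium existence in normal and past-future programs. The values of the parameters only enter through a polynomial in their bit length, and the exponent $r/(r+1)$ is optimal under ETH.

The logarithmic gaps in the exponents for Sat, Equiv and Exist remain open. We have not optimized the dependence on the theory and make no claim about practical running times. It would be interesting to know whether the shells of Theorem 1 give useful branching heuristics for ASP modulo difference constraints.

## References

- Aguado, F., Cabalar, P., Diéguez, M., Pérez, G., Schaub, T., Schuhmann, A. and Vidal, C. 2023. Linear-time temporal answer set programming. *Theory and Practice of Logic Programming* 23.
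- Akshay, S., Gastin, P. and Krishna, S. N. 2018. Analyzing timed systems using tree automata. *Logical Methods in Computer Science* 14.
- Alon, N., Chung, F. and Graham, R. 1994. Routing permutations on graphs via matchings. *SIAM Journal on Discrete Mathematics* 7.
- Alur, R. and Henzinger, T. 1993. Real-time logics: Complexity and expressiveness. *Information and Computation* 104.
- Becker, A., Cabalar, P., Diéguez, M., Schaub, T. and Schuhmann, A. 2024. Metric temporal equilibrium logic over timed traces. *Theory and Practice of Logic Programming* 24. arXiv:2304.14778.
- Becker, A., Cabalar, P., Diéguez, M., Romero, J., Hahn, S. and Schaub, T. 2025. Compiling metric temporal answer set programming. arXiv:2506.08150.
- Becker, A., Cabalar, P., Diéguez, M., Hahn, S., Romero, J. and Schaub, T. 2026. Implementing metric temporal answer set programming. arXiv:2601.20735.
- de Berg, M., Bodlaender, H., Kisfaludi-Bak, S., Marx, D. and van der Zanden, T. 2020. A framework for exponential-time-hypothesis-tight algorithms and lower bounds in geometric intersection graphs. *SIAM Journal on Computing* 49.
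- Bova, S., Capelli, F., Mengel, S. and Slivovsky, F. 2016. Knowledge compilation meets communication complexity. In *Proc. IJCAI*.
- Bozzelli, L. and Pearce, D. 2015. On the complexity of temporal equilibrium logic. In *Proc. LICS*.
- Cabalar, P., Kaminski, R., Schaub, T. and Schuhmann, A. 2018. Temporal answer set programming on finite traces. *Theory and Practice of Logic Programming* 18.
- Diéguez, M., Hahn, S., Schaub, T. and Stéphan, I. 2026. Reducing arbitrary metric temporal formulas into logic programs under answer set semantics. arXiv:2605.30618.
- Dujmović, V., Sidiropoulos, A. and Wood, D. 2016. Layouts of expander graphs. *Chicago Journal of Theoretical Computer Science*.
- Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15.
- Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1.
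- Fortin, M. 2019. FO = FO³ for linear orders with monotone binary relations. In *Proc. ICALP*.
- Fu, B. and Wang, W. 2007. Geometric separators and their applications to protein folding in the HP-model. *SIAM Journal on Computing* 37.
- Har-Peled, S. 2011. A simple proof of the existence of a planar separator. arXiv:1105.0103.
- Heath, L. and Rosenberg, A. 1992. Laying out graphs using queues. *SIAM Journal on Computing* 21.
- van Herk, M. 1992. A fast algorithm for local minimum and maximum filters on rectangular and octagonal kernels. *Pattern Recognition Letters* 13.
- Impagliazzo, R., Paturi, R. and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.
- Koymans, R. 1990. Specifying real-time properties with metric temporal logic. *Real-Time Systems* 2.
- Smith, W. and Wormald, N. 1998. Geometric separator theorems and applications. In *Proc. FOCS*.
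- Wałęga, P., Tena Cucala, D., Cuenca Grau, B. and Kostylev, E. 2023. The stable model semantics of Datalog with metric temporal operators. arXiv:2306.07625.

## Appendix A Proofs

**Proof of Theorem 1.** Choose $n_0$ so that $n\ge n_0$ implies $M\ge c$. For $h\ge1$, let $\mu(h)$ be the maximum of $|X\cap(J+B_M)|$ over all intervals $J$ of $h$ integers. Then $\mu(1)\le(2M+1)^{r+1}<\varepsilon n$, whereas $\mu(h)=n$ for large $h$.

Let $h\ge2$ be least with $\mu(h)\ge\varepsilon n$, and let $J$ attain $\mu(h)$. Each endpoint of $J$ lies in $X+B_M$. Otherwise, deleting it would lose no point of $X$, contradicting the minimality of $h$.

The interval $J$ is covered by two intervals of $h-1$ integers. The set $B_{2M}$ is covered by $2^{r+1}$ translates of $B_M$, obtained by splitting the range of each coefficient at $0$. Hence

$$|X\cap(J+B_{2M})|\le2^{r+2}\mu(h-1)<2^{r+2}\varepsilon n=n/2 .$$

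So item 1 holds whenever $M\le k\le2M-c$.

Now let $k=M+jc$ for $0\le j<\lfloor M/c\rfloor$. The corresponding shells are disjoint, and there are at least $M/(2c)$ of them. One of them therefore satisfies item 2.

Finally, $J+B_l$ is a union of at most $(2l+1)^r$ translates of the interval $J+\{-l,\dots,l\}$. Taking $l=k$ and $l=k+c$, both at most $2M$, gives item 3. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $c=1$ and $Y=X$. Let $S$ consist of:

- the points of $X$ in the shell;
- the first and last point of $X$ in each maximal interval of $A$;
- the nearest point of $X$ on either side of each maximal interval of $A'$.

Then $|S|=O(n^\theta)$. Consider an edge generated by $x$ and $e$. If $x\in A$, then $x+e\in A'$, so the other end lies in $A'$ or in $S$. If $x\notin A'$, then $x+e\notin A$, so the other end lies outside $A$ or in $S$.

Thus $S$ separates $X\cap A$ from $X\setminus A'$, and both sets have at most $(1-\varepsilon)n$ points. The subgraph induced by any $Z\subseteq X$ is contained in the time graph of $Z$. Recursion therefore bounds the treewidth by a geometric sum of order $n^\theta$.

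For $X=[0..L^{r+1})$ and $d_k=L^k$, the time graph contains the $(r+1)$-dimensional grid of side $L$. This grid has treewidth $\Omega(L^r)$, as follows from inequality (1) in the proof of Theorem 7. ∎

**Proof of Theorem 2.** All sets below are finite unions of intervals. All partial signals are piecewise constant and are stored by their pieces.

A *subproblem* consists of a set $U\subseteq\mathbb Z$ and a partial signal $\alpha$ whose domain is disjoint from $U$ and contains $(U+B_{2c})\setminus U$. A *filling* is a partial signal on $U$ which, together with $\alpha$, passes the tests at all $x\in U+B_c$. Its change points are the $x\in U$ at which the combined signal differs from its value at $x-1$.

We define a procedure $\mathrm{Solve}(U,\alpha,n)$ with two properties. It accepts only if a filling exists. It does accept if some filling has at most $n$ change points, all in $V$. The initial call is $\mathrm{Solve}(\mathbb Z,\emptyset,n)$. We use Theorem 1 with $2c$ in place of $c$.

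*Base case.* Let $n<n_0$. A filling is determined by $\alpha$, its change points with their values, and its value near $-\infty$ if $U$ is unbounded on the left. We try all $2^{O(b+\log|V|)}$ possibilities.

Tests can be checked on a whole set in polynomial time. Indeed, their outcome can only change at points of $V$, or at endpoints of pieces shifted by an element of $B_c$.

*Recursive step.* Enumerate all intervals $J$ with endpoints in $V+B_M$ and all $k\le2M-2c$. Put $A=J+B_k$ and $A'=A+B_{2c}$, and split $U$ into

$$U_1=U\cap A,\qquad S=U\cap(A'\setminus A),\qquad U_2=U\setminus A' .$$

Next, enumerate partial signals $\gamma$ on $S$ as follows. Choose at most $4cn/M$ points of $V\cap S$. Choose values for them, and for those left endpoints of maximal intervals of $A'\setminus A$ that lie in $U$. Every other $x\in S$ copies the value at $x-1$. This is well defined, because $x-1$ then lies in the shell, and hence in $S$ or in the domain of $\alpha$.

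The shell has at most $2(4M+1)^r$ maximal intervals. So there are $2^{O(n^\theta(b+\log|V|))}$ choices in all.

No point of $U_1$ differs from a point of $U_2$ by an element of $B_{2c}$. Therefore $(U_1,\alpha\cup\gamma)$ and $(U_2,\alpha\cup\gamma)$ are subproblems, and no test reads both $U_1$ and $U_2$. We check directly the tests at those points of $U+B_c$ that read neither. We then call Solve on both subproblems with budget $\lfloor(1-\varepsilon)n\rfloor$. The procedure accepts if, for some choice, the direct checks and both calls succeed.

*Correctness.* If the procedure accepts, then $\gamma$ and the two fillings combine into a filling of $U$.

Conversely, suppose that a filling has at most $n$ change points, all in $V$. Extend them to a set $X\subseteq V$ of exactly $n$ points, and apply Theorem 1 with $Y=X$. The resulting $J$ and $k$ are enumerated, since the proof of that theorem gives $k\le 2M-2c$. So is the restriction $\gamma$ of the filling to $S$. Its restrictions to $U_1$ and $U_2$ are fillings with at most $(1-\varepsilon)n$ change points each. Both calls accept by induction.

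*Cost.* The recursion has depth $O(\log n)$, and each level adds polynomially many pieces. Space is therefore polynomial. The logarithm of the number of calls is at most

$$\sum_{j\ge0}O\Big(\big((1-\varepsilon)^jn\big)^\theta(b+\log|V|)\Big)=O\big(n^\theta(b+\log|V|)\big).$$

If initially $n=|V|$, we use $X=Y=V\cap U$ in each call. Suitable $J$ and $k$ are then found by a polynomial search, and all points of $V\cap S$ are chosen. In the base case, all points of $V\cap U$ are chosen. Only values remain to be enumerated, which removes the term $\log|V|$. ∎

**Proof of Lemma 1.** Similarity to a given timing is a conjunction of constraints $\tau(j)\ge\tau(i)+e$ with $e\in B_{c+1}$. These constraints include strictness. Among the similar timings within the bounds, take one that minimizes $\sum_i\tau(i)$.

Mark every $i$ with $\tau(i)=l_i$, which includes $i=0$. Then repeatedly mark $j$ whenever a constraint $\tau(j)\ge\tau(i)+e$ holds with equality and $i$ is marked.

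If some indices stayed unmarked, lowering all their times by $1$ would preserve every constraint and bound. This contradicts minimality. So each index is reached from an initially marked one in fewer than $\lambda$ steps, and its time lies in $C$. ∎

**Proof of Theorem 3.** We describe signals by their components and identify states with their times. Let $C$ be as in Lemma 1.

*The frame.* The components are a flag $\mathit{state}$, a counter $\mathit{cnt}$ with values in $\{0,\dots,\lambda\}$, and one bit per atom. The tests require that:

- $\mathit{state}(0)=1$, and $\mathit{state}(x)=0$ for $x\notin C$;
- $\mathit{cnt}(x)=\mathit{cnt}(x-1)+\mathit{state}(x)$;
- $\mathit{cnt}(x)=0$ for $x<0$, and $\mathit{cnt}(x)=\lambda$ for $x\ge\max C$;
- atoms are false outside states;
- at a state $x$, the atoms and the time $x$ agree with entry $\mathit{cnt}(x)-1$ of $\mathcal O$.

The solutions correspond exactly to the total traces that agree with $\mathcal O$ and have their times in $C$.

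*Carries.* Let $g$ be a component and let $P$ be a set of states marked by a component. The *carry* of $g$ along $P$ holds at $x$ the value of $g$ at the first state of $P$ at or after $x$, or "undefined" if there is none. It is uniquely determined by local tests. It is undefined beyond $\max C$, it equals $g(x)$ on $P$, and elsewhere it equals its value at $x+1$. The carry from the last state of $P$ at or before $x$ is symmetric.

*Arrays.* An *array* is a partial map from states to $\{0,\dots,\lambda\}$. Sets of states are arrays with values $0$ and $1$. We start with the atoms and the array of state indices, and allow two operations:

1. apply a polynomial-time function to some arrays, state by state;
2. for an available array $g$, an available set $P$ and $e\in B_c$, form $g\circ f$, where $f(i)$ is the first state of $P$ at or after time $\tau(i)+e$, or the last one at or before that time.

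The second operation reads a carry at offset $e$. So each operation adds $O(1)$ uniquely determined components of $O(\log\lambda)$ bits. These change only at $t$ or $t+1$ for a state $t$.

It remains to evaluate the sentence with a number of operations that depends only on the schema. Call an array *computable* if it can be obtained with such a number of operations. Call a partial map $f$ on states *traceable* if $g\circ f$ can be so obtained from any array $g$.

Traceable maps are computable, by taking $g$ to be the index array. They are closed under composition and under case distinctions on computable sets. By the second operation, they include successor, predecessor, and the constants $0$ and $\lambda-1$. For computable $P$, they include the maps $\mathrm{next}_P$ and $\mathrm{prev}_P$ to the nearest state of $P$ in either direction, the current state included.

*Staircases.* A binary relation $Q$ on states is a *staircase* if $Q(x,y)$, $x'\le x$ and $y\le y'$ imply $Q(x',y')$. Let $f_Q(x)$ be the least $y$ with $Q(x,y)$, and let $g_Q(y)$ be the greatest $x$ with $Q(x,y)$. Call $Q$ *good* if both partial maps are traceable. We need four facts.

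- The full relation and each $\preccurlyeq_\delta$ are good.
- If $Q$ is good, so is $Q^*(y,x):\Leftrightarrow\neg Q(x,y)$. Indeed, $f_{Q^*}(y)$ is the successor of $g_Q(y)$, or $0$ if $g_Q(y)$ is undefined. Likewise, $g_{Q^*}(x)$ is the predecessor of $f_Q(x)$, or $\lambda-1$ if $f_Q(x)$ is undefined.
- If $Q,Q'$ are good and $P$ is computable, then $\exists y\,(Q(x,y)\wedge P(y)\wedge Q'(y,z))$ is good. Its two maps are $f_{Q'}\circ\mathrm{next}_P\circ f_Q$ and $g_Q\circ\mathrm{prev}_P\circ g_{Q'}$.
- If $Q$ is good, the set $\{x\mid Q(x,x)\}=\{x\mid f_Q(x)\le x\}$ is computable.

*Quantifier elimination.* Replace the constant $0$ by a variable quantified to denote the first state, and keep one dummy free variable throughout. We claim that every formula is equivalent to a Boolean combination of computable sets and good relations.

Only $\exists y$ needs an argument. Pass to disjunctive normal form, and pull out of each disjunct the literals without $y$. By the second and fourth facts, what remains has the form

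$$\exists y\,\Big(P(y)\wedge\bigwedge_a Q_a(x_a,y)\wedge\bigwedge_b Q'_b(y,z_b)\Big).$$

Adding the full relation, we may assume that both conjunctions are non-empty. The sets $\{y\mid Q_a(x_a,y)\}$ are final segments, so their intersection is one of them. The same holds for the initial segments $\{y\mid Q'_b(y,z_b)\}$. Hence the formula is equivalent to

$$\bigwedge_{a,b}\exists y\,\big(Q_a(x_a,y)\wedge P(y)\wedge Q'_b(y,z_b)\big),$$

and the third fact proves the claim.

The truth value of the sentence is thus a computable array. We require it to be $1$ at time $0$. The resulting local system has $V=C\cup(C+1)$ and $b=O(\log\lambda)$, and all its solutions are $O(\lambda)$-sparse. By Lemma 1, it has a solution iff the desired model exists. Theorem 2 completes the proof. ∎

**Proof of Lemma 2.** Let $\mathbf H\ne\mathbf T$ give a model, and let $i$ be the first state where they differ. Let $\mathbf H'$ equal $\mathbf T$, except that $H'_i=H_i$. Then $\mathbf H'$ contains $\mathbf H$ at every state. Suppose that the body of a rule holds at $k$ for $\mathbf H'$.

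If $k\le i$, the body also holds for $\mathbf H$, because $\mathbf H$ and $\mathbf H'$ agree up to $k$. So the head holds for $\mathbf H$, and by monotonicity for $\mathbf H'$.

If $k>i$, the body holds in the total trace by persistence, and so does the head. Since $\mathbf H'$ and $\mathbf T$ agree from $k$ on, the head holds for $\mathbf H'$.

The total trace satisfies all rules, so $\mathbf H'$ gives a model. ∎

**Proof of Lemma 3.** For a grading over $\mathbf T$ and $1\le t\le K$, let $H^t_i=\{p\mid v(p,i)\ge t\}$. By induction, any formula has positive value iff it holds in the total trace. A negation only takes the values $0$ and $K$. A second induction then shows that a monotone formula has value at least $t$ iff it holds in $(\langle\mathbf H^t,\mathbf T\rangle,\tau)$.

Suppose that a grading as in the statement exists, and that $\mathbf H\ne\mathbf T$ gives a model. Choose $i$ and $p\in T_i\setminus H_i$ with $t=v(p,i)$ maximal. Then $t<K$, and $\mathbf H$ contains $\mathbf H^{t+1}$. The body $\beta_p$ holds at $i$ for $\mathbf H^{t+1}$, and hence for $\mathbf H$. This forces $p\in H_i$, a contradiction.

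Conversely, suppose that the trace is in equilibrium. Let $\mathbf G^0$ be empty, and let $G^{s+1}_i$ contain the atoms $p$ such that $\beta_p$ holds at $i$ in $(\langle\mathbf G^s,\mathbf T\rangle,\tau)$. By monotonicity and persistence, this sequence increases within $\mathbf T$. It stabilizes within $K-1$ steps.

Its limit gives a model, since rules with head $\bot$ hold by persistence. So the limit is $\mathbf T$. Put $v(p,i)=K-s$ if $p$ first appears in $G^s_i$, and $v(p,i)=0$ if it never appears. Then $\mathbf H^{K-s+1}=\mathbf G^{s-1}$, which gives $v(\beta_p,i)\ge K-s+1$. ∎

**Proof of Theorem 4.**

*Item 2.* Introduce predicates $h_p$ and $t_p$ for each atom. Transcribing the satisfaction clauses gives a first-order schema saying that $\mathbf H$ is contained in $\mathbf T$ and that the trace is a model of $\Gamma$. In the same way, we can say that it is a model of exactly one of $\Gamma$ and $\Delta$. Apply Theorem 3, with $\mathcal O$ constraining the predicates $t_p$.

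*Item 3, past-future programs.* By Lemma 2, a total model is in equilibrium iff there are no state $x$ and non-empty set $E\subseteq T_x$ such that deleting $E$ at $x$ gives a model. This is first-order. Take a disjunction over $E\subseteq\mathcal A$. Substitute $t_p(y)\wedge y\ne x$ for $h_p(y)$ if $p\in E$, and $t_p(y)$ otherwise. Theorem 3 applies again.

*Local evaluation of gradings.* For the remaining claims, we first remove the intervals from all operators except $\Diamond,\Box,\blacklozenge,\blacksquare$. On strict traces,

$$\begin{aligned}
\circ_{[m..n)}\psi&\equiv\circ\psi\wedge\Box_{[1..m)}\bot\wedge\Diamond_{[1..n)}\top,\\
\varphi\,\mathsf U_{[0..n)}\,\psi&\equiv\Diamond_{[0..n)}\psi\wedge(\varphi\,\mathsf U\,\psi),\\
\varphi\,\mathsf U_{[m..n)}\,\psi&\equiv\Diamond_{[m..n)}\psi\wedge\Box_{[0..m)}\big(\varphi\,\mathsf U\,(\varphi\wedge\circ\psi)\big)\qquad(m>0).
\end{aligned}$$

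The first equivalence and its past version are immediate. The others, with their duals and past versions, form Proposition 11 of Becker et al. (2024). In the duals we write weak next as $\neg\circ\top\vee\circ\psi$, and weak previous likewise. The rewriting preserves monotonicity, and the size of its result is bounded in terms of the schema.

We extend the frame from the proof of Theorem 3. Each subformula gets a component holding its graded value at states and $0$ elsewhere. An atom has positive value iff it is true. Boolean connectives are tested state by state.

Operators without intervals use carries. For example, the value of $\varphi\,\mathsf U\,\psi$ at $i$ is

$$\max\big(v(\psi,i),\ \min(v(\varphi,i),z)\big),$$

where $z$ is its value at the next state, or $0$ at the last state. This determines the values by backward induction. Release is dual, and past operators are symmetric.

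Now consider $\Diamond_{[m..n)}\psi$ with finite width $w=n-m\ge1$. Divide $\mathbb Z$ into blocks $[jw..(j+1)w)$. Let $\mathit{suf}(y)$ be the maximal value of $\psi$ from $y$ to the end of its block. Let $\mathit{pre}(y)$ be the maximal value of $\psi$ in that block strictly before $y$. The value of the formula at a state $x$ is

$$\max\big(\mathit{suf}(x+m),\ \mathit{pre}(x+n)\big).$$

In blocks that meet $C$, we enforce $\mathit{suf}$ and $\mathit{pre}$ by their one-step recurrences, restarted at the ends of the block. In all other blocks, we require both to be $0$.

For $n=\omega$, a single running maximum suffices. An empty interval gives a constant. The operator $\blacklozenge_{[m..n)}$ uses the window $[x-n+1..x-m+1)$. The two boxes use minima over states, with neutral value $K$. All offsets lie in $B_c$.

Let $V$ contain every integer at distance at most $1$ from $C$, or from the first or last point of a block that meets $C$. Then $|V|=O(|C|)$, and the tests vary only at points of $V$. A solution changes only at or next to a state, or at the boundary of a block containing a state. It is therefore $O(\lambda)$-sparse. The solutions correspond exactly to the traces of the frame together with a $K$-grading over them.

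*Item 3, normal programs.* Take $K=|\mathcal A|\lambda+1$. Add tests that every rule has positive value at state $0$, and that the inequalities of Lemma 3 hold. Then $b$ and $\log|V|$ are $O(\log\lambda)$. Lemmas 1 and 3 and Theorem 2 give the bound.

*Item 1.* First verify in polynomial time that the given trace is a model. Let $C$ be the set of its times, and let $K=2$. The whole frame is now a known function of $x$, so we build it into the test and drop its components. Thus $b=O(1)$ and $|V|=O(\lambda)$.

The $2$-gradings over $\mathbf T$ correspond to the choices of $\mathbf H$. By induction, a formula has value $2$ iff it holds in $(\langle\mathbf H,\mathbf T\rangle,\tau)$. At state $0$, require value $2$ for every formula of the theory and value $1$ for $\Box\bigwedge_p(p\vee\neg p)$. The latter says that $\mathbf H\ne\mathbf T$. A solution exists iff the trace is not in equilibrium. Apply Theorem 2 with $n=|V|$. ∎

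**Proof of Corollary 2.** Comparisons of time differences with integers depend only on the integer parts of the times and on the order of their fractional parts. List the distinct fractional parts in increasing order, starting with that of $\tau(0)=0$. Replace them by $0,1/\lambda,2/\lambda,\dots$. This preserves all such comparisons.

Multiplying by $\lambda$ gives an integer timing. The new parameters are $\lambda d_k$, and the observed bounds are scaled likewise. Open left ends and closed right ends of intervals are handled by adding $1$ to the scaled bound. Conversely, dividing an integer timing by $\lambda$ gives a real one. ∎

**Proof of Theorem 5.** Take a formula with $m$ clauses of three literals each. Let $L\ge2$ be least with $L^r\ge3m$, and put $d_k=L^k$. Using base $L$, view $[0..L^r)$ as an $r$-dimensional grid of cells.

Any permutation of these cells can be realized in $(2r-1)L$ rounds, each exchanging the contents of disjoint pairs of neighbours. This follows from two results in Alon et al. (1994). A path on $L$ vertices needs at most $L$ rounds. A product $G\times G'$ needs at most twice the rounds for $G$ plus those for $G'$. The rounds are computable in polynomial time by sorting and bipartite matching.

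Our trace consists of $(2r-1)L+1$ consecutive layers of $L^r$ states, with $\tau(i)=i$. Hence $\lambda^\theta=\Theta(L^r)=\Theta(m)$. The first layer lists the literal occurrences grouped by variable, and the last lists them grouped by clause. Spare cells hold dummies. Successive layers follow the rounds of a routing between these arrangements.

The content of a state $i$ outside the last layer thus moves to $i+e$, where $e$ is one of the expressions $d_r$, $d_r\pm1$ or $d_r\pm d_k$ with $1\le k<r$. We describe the instance with marker atoms:

- $\mathit{go}_e$ marks a state whose content moves by $e$;
- $\mathit{go}_1$ marks a state of the first layer whose successor holds the same variable;
- $\mathit{neg}$ marks the negative literals in the last layer;
- $\mathit{clause}$ marks the first literal of each clause in the last layer.

Two further atoms $t$ and $f$ represent truth values. Let $\ell=(t\wedge\neg\mathit{neg})\vee(f\wedge\mathit{neg})$, and let $\Phi$ be

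$$\Box(t\vee f)\ \wedge\ \bigwedge_e\Box\big(\mathit{go}_e\to(t\leftrightarrow\Diamond_{=e}\,t)\big)\ \wedge\ \Box(\mathit{clause}\to\ell\vee\circ\ell\vee\circ\circ\ell).$$

With the given markers, $\Phi$ can be satisfied with exactly one of $t,f$ per state iff the input formula is satisfiable.

For Sat and Exist, use choice rules for all atoms and the rule

$$\Box\big(\neg\bullet\top\wedge\neg(\Phi\wedge\Box\neg(t\wedge f))\to\bot\big).$$

This program is normal and past-future. All its models are total, and hence in equilibrium. The observation fixes the timing and the markers. For Equiv, compare this program with $\{\bot\}$.

For Check, let $s=t\wedge f$. Use $\Phi$, choice rules for the markers, and $\Box(s\to\Box s\wedge\blacksquare s)$. Let $\mathbf T$ carry the markers and make $t$ and $f$ true everywhere. This is a total model.

If $\mathbf H\ne\mathbf T$ gives a model, then $\mathbf H$ has the same markers as $\mathbf T$. It contains both $t$ and $f$ at no state, since otherwise it would contain both everywhere. So it encodes a satisfying assignment. Conversely, every satisfying assignment gives such an $\mathbf H$. Thus the trace is in equilibrium iff the input is unsatisfiable.

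In each case, time $O^*(2^{o(\lambda^\theta)})$ would solve 3-SAT in time $2^{o(m)}$. ∎

**Proof of Theorem 6.** A similarity class is determined by the non-decreasing maps

$$i\mapsto|\{j\mid\tau(j)-\tau(i)\le e\}|\qquad(e\in B_c).$$

There are at most $4^\lambda$ candidates for each map. For each combination, a shortest-path computation decides whether a strict timing within the observed bounds realizes it. We then try all $\mathbf T$ and $\mathbf H$. This takes time $O^*(2^{O(\lambda)})$.

For the lower bound, take a formula with $m$ clauses of three literals each. Name its variables by binary words of length $d=\lceil\log_2 3m\rceil$. The trace has one row of $d$ states for each literal occurrence, in clause order, and $\tau(i)=i$. So $\lambda=3md$ and $\lambda/\log\lambda=O(m)$.

The atom $\mathit{bit}$ spells the name of the variable in each row. The first state of a row carries $\mathit{row}$. It also carries $\mathit{neg}$ if the literal is negative, and $\mathit{clause}$ if the literal starts a clause. The observation fixes these atoms and the timing, and makes two atoms $y,z$ true everywhere. The atom $t$ is not observed. Its value at the start of a row is the truth value proposed there for the variable.

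Put

$$\begin{aligned}
s&=y\wedge z,\qquad \ell=(t\wedge\neg\mathit{neg})\vee(\neg t\wedge\mathit{neg}),\\
\chi&=\mathit{row}\wedge\Box_{[0..d)}\big((\mathit{bit}\wedge y)\vee(\neg\mathit{bit}\wedge z)\big).
\end{aligned}$$

The schema consists of choice rules for all atoms except $y$ and $z$, together with

$$\begin{gathered}
\Box(\mathit{clause}\to\ell\vee\Diamond_{=d}\,\ell\vee\Diamond_{=2d}\,\ell),\qquad \Box(y\vee z),\qquad \Box(s\to\Box s\wedge\blacksquare s),\\
\Box(y\to\Box_{=d}\,y),\qquad \Box(z\to\Box_{=d}\,z),\qquad s\vee\big(\Diamond(\chi\wedge t)\wedge\Diamond(\chi\wedge\neg t)\big).
\end{gathered}$$

A total trace agreeing with the observation is a model iff the proposed values satisfy each clause.

In a model with $\mathbf H\ne\mathbf T$, exactly one of $y,z$ belongs to each $H_i$. These atoms spell the same word in every row. The last formula says that this word names a variable for which two rows propose different values. Conversely, any such variable yields a model with $\mathbf H\ne\mathbf T$.

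So a total model is in equilibrium iff its proposals are consistent. An equilibrium model agreeing with the observation therefore exists iff the input is satisfiable. ∎

**Proof of Theorem 7.** Put $D=r+2$ and $\lambda=L^D$. Let $G$ be the graph on $[0..\lambda)$ that joins $i$ to $i+L^k$ for $0\le k<D$. Then $W_L$ is the set of independent sets of $G$.

The graph $G$ has degree at most $2D$ and contains the $D$-dimensional grid of side $L$. Join each ordered pair of grid vertices by the path that corrects the coordinates in order. Each edge lies on at most $L^{D+1}$ such paths. Hence the number of grid edges leaving any set $Z$ is at least

$$\frac{|Z|\,(L^D-|Z|)}{L^{D+1}}.\tag{1}$$

Suppose that $\Gamma[\vec d\,]$ defines $W_L$ in one of the stated senses. Take the corresponding local system from the proof of Theorem 4, for the observation that only fixes the length $\lambda$. Every solution has its $p$-word in $W_L$. By Lemma 1, every $w\in W_L$ comes from an $O(\lambda)$-sparse solution $\sigma_w$.

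Apply Theorem 1 with $2c$ in place of $c$, where $X$ is the set of states of $\sigma_w$ and $Y$ is its set of change points. The *signature* of $w$ consists of $J$, $k$ and the restriction of $\sigma_w$ to the shell. As in the proof of Theorem 2, there are $2^{O(\lambda^\theta\log\lambda)}$ signatures.

Each maximal interval of $A$ has shell points on both sides. The values of $\mathit{state}$ and $\mathit{cnt}$ there determine the indices of the states in that interval. So the signature determines the set $Z$ of indices of states in $A$, and $\varepsilon\lambda\le|Z|\le\lambda/2$.

Let $w$ and $w'$ have the same signature. The signal equal to $\sigma_w$ on $A'$ and to $\sigma_{w'}$ outside $A$ is a solution, because each test reads only points of $A'$ or only points outside $A$. Hence the word equal to $w$ on $Z$ and to $w'$ elsewhere belongs to $W_L$.

It follows that every edge leaving $Z$ has an endpoint that is $0$ in all words with this signature. Otherwise, combining two such words would set both endpoints to $1$. By (1) and the degree bound, $\Omega(L^{D-1})$ positions are $0$ in all these words.

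Now consider the independent sets that avoid a given set of vertices, and a further vertex $u$. Deleting the neighbours of $u$ and inserting $u$ maps this family, at most $2^{2D+1}$-to-one, to its members containing $u$. So forbidding $u$ removes at least a $2^{-2D-1}$ fraction of the family.

Each signature therefore covers at most a $2^{-\Omega(L^{D-1})}$ fraction of $W_L$. Covering $W_L$ requires

$$\lambda^{(r+1)/(r+2)}=O\big(\lambda^{r/(r+1)}\log\lambda\big),$$

with constants independent of $\vec d$. This fails for large $L$. ∎
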